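\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\wh}{\widehat{w}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\lip}{lip}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Consistency of the empirical adjustment coefficient]
{A short proof of consistency for the empirical adjustment coefficient
under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cossette, Marceau and Maume-Deschamps estimate the adjustment coefficient
of a stationary $\eta$-weakly dependent sequence from $k$ blocks of length
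$r$, where $r\to\infty$ and $r=o(\ln k)$. We give a short elementary proof
of their consistency theorem. It only requires that the dependence
coefficients be summable, and that the limiting cumulant generating
function have a unique positive zero and be finite slightly beyond it.
\end{abstract}

\maketitle

The adjustment coefficient measures the exponential decay of the ruin
probability as the initial reserve grows. Its estimation from independent
claims is classical, see for instance \cite{PGE}. For dependent claims,
A.~M\"uller and G.~Pflug \cite{MP} studied the coefficient $w^d$ defined as
the positive zero of the limiting cumulant generating function $c$. A
natural estimator is the positive zero of the empirical cumulant generating
function of $k$ block sums of length $r$. It was proposed for queues in
\cite{DLORT}, and K.~Duffy and S.~Meyn \cite{DM} discuss its consistency
for a fixed $r$ and bounded i.i.d.\ block sums. H.~Cossette, E.~Marceau and
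V.~Maume-Deschamps let $r$ grow. Their main theorem
\cite[Theorem 3.10]{CMM} gives convergence in probability to $w^d$ when
$r\to\infty$ and $r=o(\ln k)$, for a stationary $\eta$-weakly dependent
sequence with geometrically decreasing coefficients, provided that $c$ is
finite beyond $3w^d$.

The only proof of that theorem known to us is the one in \cite{CMM}. It
introduces the adjustment coefficient $w_r$ of one block, and obtains
$w_r\to w^d$ with the help of the ruin asymptotics of \cite{MP}. It then
expands the empirical moment generating function around $w_r$. This calls
for a covariance inequality for unbounded variables, deviation bounds for
both the empirical function and its derivative, and a lower bound on the
mean slope.

Our purpose is to prove the theorem without these steps. We only check that
the empirical moment generating function is below $1$ at a fixed point to
the left of $w^d$, and above $1$ at a fixed point to the right. On the left
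its mean tends to $0$, so Markov's inequality is enough. On the right only
a lower bound is wanted, so we may cap every term, and the definition of
weak dependence then applies directly. The geometric rate and the factor
$3$ turn out to be unnecessary.

The tools are standard ones. Locating a root by two signs is the argument
of \cite[Lemma 5.10]{vdV}, which is used in \cite{CMM} for a fixed block
length. Truncation serves in \cite{CMM}, after \cite{book}, to extend
covariance bounds to unbounded variables. First moment and truncated second
moment bounds are familiar for sums of independent exponentials, as in the
random energy model; see \cite{Der,BBM} and \cite[Appendix B]{ABA}.

There are three sections.
\begin{itemize}
\item Section \ref{setting} gives the assumptions.
\item Section \ref{est} contains the main result, Theorem \ref{main}, and
its complete proof. It implies Theorems 3.5 and 3.10 of \cite{CMM}. We also
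recover the consistency statement of \cite[Theorem 3.3]{CMM}, which
concerns $r=1$. The central limit theorems stated there are neither used
nor reproved.
\item Section \ref{choice} adds two complements on which Theorem \ref{main}
does not depend: almost sure convergence and, for geometric dependence and
$c$ differentiable at $w^d$, the critical value of $r/\ln k$.
\end{itemize}

\section{Setting}\label{setting}

Throughout, $(X_n)_{n\ge1}$ is a strictly stationary sequence of real
random variables, the yearly net losses of an insurer. We put
\[
Y_r=X_1+\dots+X_r,\qquad M_r(t)=\E(e^{tY_r}).
\]

\subsection{Weak dependence}
We use the following notion from \cite{DL,book}. Lipschitz constants on
$\R^u$ refer to the distance $\sum_i|x_i-y_i|$.

\begin{defi}\label{eta}
The sequence $(X_n)$ is \emph{$\eta$-weakly dependent} if there are numbers
$\eps(n)\ge0$ with $S=\sum_{n\ge1}\eps(n)<\infty$ such that
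\begin{multline}\label{dep}
\bigl|\cov\bigl(F(X_{i_1},\dots,X_{i_u}),G(X_{j_1},\dots,X_{j_v})\bigr)\bigr|\\
\le\bigl(u\lip(F)\|G\|_\infty+v\|F\|_\infty\lip(G)\bigr)\,\eps(n)
\end{multline}
for all bounded Lipschitz functions $F$ and $G$, all $n\ge1$, and all
indices $i_1<\dots<i_u$ and $j_1<\dots<j_v$ with $j_1\ge i_u+n$.
\end{defi}

As in \cite{CMM}, summability is part of the definition.

\subsection{Adjustment coefficient}
We say that \emph{Condition} (C) holds if, for some $0<u_0\le\infty$, the
limit
\[
c(t)=\lim_{r\to\infty}\frac1r\ln M_r(t)
\]
exists and is finite on $[0,u_0)$, and $c$ has exactly one zero $w^d$ in
$(0,u_0)$. This is among the standing assumptions of
\cite[Sections 1.2, 1.3 and 3.1]{CMM}, where it defines $w^d$.

The function $c$ is convex, as a limit of convex functions, and $c(0)=0$.
So (C) makes it negative on $(0,w^d)$ and positive on $(w^d,u_0)$. Hence,
for $0<s<w^d<t<u_0$ and $r\to\infty$,
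\begin{equation}\label{growth}
M_r(s)\to0,\qquad M_r(t)\to\infty,\qquad M_r(t)=e^{O(r)}.
\end{equation}

\section{Estimation}\label{est}

\subsection{The estimator}
Cut $X_1,\dots,X_{kr}$ into $k$ blocks of length $r$ and set
\[
Z_i=X_{ir+1}+\dots+X_{(i+1)r},\qquad
\Mh_k^r(t)=\frac1k\sum_{i=0}^{k-1}e^{tZ_i}.
\]
Each $Z_i$ has the law of $Y_r$. The estimator $\wh_r$ is the positive
solution of $\Mh_k^r(t)=1$ if there is exactly one. Otherwise we put
$\wh_r=\infty$, so that consistency includes the existence and uniqueness
of the solution with probability tending to $1$.

For $0<s<t$ we have
\begin{equation}\label{bracket}
\Mh_k^r(s)<1<\Mh_k^r(t)\quad\Longrightarrow\quad s<\wh_r<t.
\end{equation}
Indeed, continuity gives a solution in $(s,t)$. It is the only positive
one, since $\Mh_k^r(0)=1$ and a convex function which goes below $1$ takes
the value $1$ at most twice.

\subsection{Consistency for $w^d$}

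\begin{theo}\label{main}
Assume that the stationary sequence $(X_n)$ is $\eta$-weakly dependent and
satisfies {\rm(C)}. If $r=r(k)\to\infty$ and $r=o(\ln k)$, then
$\wh_r\to w^d$ in probability as $k\to\infty$.
\end{theo}

\begin{proof}
Fix $0<s<w^d<t<u_0$. By \eqref{bracket}, it suffices to show that
$\P(\Mh_k^r(s)\ge1)$ and $\P(\Mh_k^r(t)\le1)$ tend to $0$. For the first,
Markov's inequality and \eqref{growth} give
\begin{equation}\label{left}
\P\bigl(\Mh_k^r(s)\ge1\bigr)\le M_r(s)\longrightarrow0.
\end{equation}
For the second, let $L=k^{1/4}$ and
\[
f(z)=\min(e^{tz},L),\qquad
T=\frac1k\sum_{i=0}^{k-1}f(Z_i)\ \le\ \Mh_k^r(t).
\]
We show that $\E T\to\infty$ and $\var T\to0$.

Fix $p>1$ with $pt<u_0$. For $x\ge0$ we have
$\min(x,L)\ge x-L^{1-p}x^p$, the right side being negative when $x>L$.
Therefore
\begin{equation}\label{mean}
\E T\ge M_r(t)-L^{1-p}M_r(pt).
\end{equation}
By \eqref{growth}, $M_r(t)\to\infty$ and $M_r(pt)=e^{O(r)}=k^{o(1)}$, so
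$\E T\to\infty$.

The function $(x_1,\dots,x_r)\mapsto f(x_1+\dots+x_r)$ is bounded by $L$
and is $tL$-Lipschitz. Thus \eqref{dep} gives, for $h\ge1$,
\begin{equation}\label{cov}
|\cov(f(Z_0),f(Z_h))|\le2rtL^2\,\eps\bigl((h-1)r+1\bigr),
\end{equation}
and by stationarity
\begin{equation}\label{var}
\var T\le\frac1k\Bigl(\var f(Z_0)+2\sum_{h\ge1}|\cov(f(Z_0),f(Z_h))|\Bigr)
\le\frac{L^2}{k}(1+4rtS).
\end{equation}
This tends to $0$ because $L^2/k=k^{-1/2}$. By Chebyshev's inequality,
$\P(\Mh_k^r(t)\le1)\le\P(T\le1)\to0$.
\end{proof}

\begin{rem}
Theorem 3.10 of \cite{CMM} is the special case where
$\eps(n)=O(\theta^n)$ with $0<\theta<1$, and $3w^d<u_0$. The requirement
$r\to\infty$ is implicit in that statement, whose proof uses $w_r\to w^d$.
Theorem 3.5 of \cite{CMM} asserts consistency for some sequence
$r(k)\to\infty$, and follows by taking $r=\lceil\sqrt{\ln k}\,\rceil$.
\end{rem}

\subsection{Consistency for a fixed block length}
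The bounds \eqref{mean}--\eqref{var} use no relation between $k$, $r$ and
$L$, and the last two hold for every $t>0$ without (C). They also cover the
case of a fixed $r$. For $r=1$, the limit below is the coefficient called
$w^i$ in \cite{CMM}.

\begin{prop}\label{fixed}
Assume that the stationary sequence $(X_n)$ is $\eta$-weakly dependent. Fix
$r$ and assume that $M_r(t)=1$ has a unique positive solution $w_r$. Then
$\wh_r\to w_r$ in probability as $k\to\infty$.
\end{prop}

\begin{proof}
Let $0<s<w_r<t$. By convexity, $M_r(s)<1<M_r(t)\le\infty$. Define $T$ as
above, and define $T'$ in the same way with $s$ in place of $t$. Both
variances tend to $0$ by \eqref{var}. By monotone convergence,
$\E T\to M_r(t)$ and $\E T'\to M_r(s)$. Hence $\P(\Mh_k^r(t)>1)\to1$.
Moreover $\E|\Mh_k^r(s)-T'|=M_r(s)-\E T'\to0$, so $\Mh_k^r(s)\to M_r(s)<1$
in probability. Now apply \eqref{bracket}.
\end{proof}

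\section{On the choice of $r$}\label{choice}

\subsection{Block lengths depending on the data}
Under the same assumptions, the convergence in Theorem \ref{main} is almost
sure, with a null set that does not depend on the sequence $r(k)$. This
sequence may therefore be random. We use the maximal ergodic inequality
\cite[Section 1.2]{Kre}: if $(V_i)_{i\ge0}$ is stationary and nonnegative
and $\lambda>0$, then
\[
\P\Bigl(\sup_{k\ge1}\frac1k\sum_{i=0}^{k-1}V_i>\lambda\Bigr)
\le\frac{\E V_0}{\lambda}.
\]

\begin{prop}\label{as}
Assume that the stationary sequence $(X_n)$ is $\eta$-weakly dependent and
satisfies {\rm(C)}. Then, almost surely, $\wh_{r(k)}\to w^d$ for all
sequences $r(k)\to\infty$ with $r(k)=o(\ln k)$.
\end{prop}

\begin{proof}
We keep the notation of the proof of Theorem \ref{main}. The maximal
inequality gives $\P(\sup_k\Mh_k^r(s)>1/2)\le2M_r(s)$, which decreases
exponentially in $r$ since $c(s)<0$. By the Borel--Cantelli lemma, almost
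surely $\Mh_k^r(s)<1$ for all large $r$ and all $k$.

Choose $A>0$ and $r_0$ such that $M_r(t)\ge4$ and $M_r(pt)\le e^{Ar}$ for
$r\ge r_0$, and put $b=(p-1)/(4A)$. If $r_0\le r\le b\ln k$, then
$\E T\ge3$ by \eqref{mean}, so \eqref{var} yields
\[
\P\bigl(\Mh_k^r(t)\le2\bigr)\le(1+4rtS)\,k^{-1/2}.
\]
The sum of these bounds over $k=2^j$, $j\ge1$, and $r_0\le r\le b\ln2^j$ is
finite. So almost surely, for all large $j$, all such $r$ and all
$2^j\le k<2^{j+1}$,
\[
\Mh_k^r(t)\ge\tfrac12\Mh_{2^j}^r(t)>1 .
\]
It remains to apply \eqref{bracket} to all rational $s$ and $t$ with
$0<s<w^d<t<u_0$.
\end{proof}

\subsection{How large may $r$ be?}
For sums of independent exponentials, the law of large numbers fails when
the number of terms grows below a critical exponential rate
\cite{Der,BBM}. The effect on empirical generating functions is discussed
in \cite{RAT}. By raising the cap $L$, we locate the corresponding
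threshold for $\wh_r$.

\begin{prop}\label{threshold}
Assume that the stationary sequence $(X_n)$ is $\eta$-weakly dependent with
$\eps(n)=O(\theta^n)$, $0<\theta<1$, that {\rm(C)} holds, and that $c$ is
differentiable at $w^d$. Let $r\to\infty$ with
$r/\ln k\to\gamma\in[0,\infty)$.
\begin{enumerate}
\item If $\gamma\,w^dc'(w^d)<1$, then $\wh_r\to w^d$ in probability.
\item If $\gamma\,w^dc'(w^d)>1$, then $\P(\wh_r>t)\to1$ for some $t>w^d$.
\end{enumerate}
\end{prop}

\begin{proof}
The function $p\mapsto\gamma c(pw^d)-(p-1)$ vanishes at $1$, where its
derivative is $\gamma w^dc'(w^d)-1$. It is therefore negative at some $p$
close to $1$, with $p>1$ in case (1) and $0<p<1$ in case (2). By
continuity, every $t>w^d$ close enough to $w^d$ satisfies
$\max(t,pt)<u_0$ and
\[
\gamma c(pt)<p-1 .
\]
Fix any such $t$, and note that $M_r(pt)=k^{\gamma c(pt)+o(1)}$.

(1) Choose $0<\beta<1$ with $\gamma c(pt)<\beta(p-1)$, and define $f$ and
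$T$ with $L=k^\beta$. By \eqref{mean}, $\mu=\E T\to\infty$. Let
$H=\lceil(\ln k)^2\rceil$. For $0\le h\le H$ we use
$|\cov(f(Z_0),f(Z_h))|\le\E(f(Z_0)^2)\le L\mu$. For $h>H$ we use
\eqref{cov} and $(h-1)r+1\ge h$. The first inequality in \eqref{var}
becomes
\[
\var T\le\frac{(2H+1)L\mu+O(rL^2\theta^H)}{k}=o(\mu).
\]
Hence $\P(\Mh_k^r(t)\le1)\le\P(T\le1)\to0$ by Chebyshev's inequality.
Together with \eqref{left} and \eqref{bracket}, this proves (1).

(2) Since $(\sum a_i)^p\le\sum a_i^p$ for $a_i\ge0$ and $0<p<1$,
\[
\P\bigl(\Mh_k^r(t)\ge1\bigr)\le\E\bigl(\Mh_k^r(t)^p\bigr)
\le k^{1-p}M_r(pt)\longrightarrow0 .
\]
When $\Mh_k^r(t)<1$, convexity gives $\Mh_k^r<1$ on $(0,t]$, so that
$\wh_r>t$.
\end{proof}

\end{document}
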